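\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\e{\varepsilon}
\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title[On the Khatri--\v Sid\'ak method for small deviations]{On the sharpness of the Khatri--\v Sid\'ak method for small deviations of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chaining lower bounds for small deviations place a Gaussian process in the absolutely convex hull of a Gaussian sequence, then apply the Khatri--\v Sid\'ak inequality to that sequence. We compare the best bound $e^{-\psi(\e)}$ of this kind with the true probability $e^{-\phi(\e)}$. For every bounded centered Gaussian process and every $\delta>0$, we prove that $\psi(C_\delta\e)\le C_\delta(1+\phi(\e))^{1+\delta}$. For the rates $\phi(\e)\approx\exp(\alpha\log^a\frac1\e)$, $0<a\le1$, the method gives the right order for all processes if and only if $a\le\frac12$. When $\frac12<a<1$, the worst loss is a factor of exact order $\log^{2a-1}\frac1\e$. When $\phi(\e)\approx\e^{-\alpha}$, it lies between $\log\frac1\e$ and $\log^{1+\alpha/2}\frac1\e$. If one sequence must serve for all $\e$, the exponent $\alpha$ becomes $2\alpha/(2-\alpha)$ in the worst case when $\alpha<2$, and no power bound need hold when $\alpha\ge2$. The examples showing these losses are stationary and periodic. The main tool is an optimal, dimension-free estimate of finite rank approximation in terms of one small ball probability.
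\end{abstract}

\maketitle

\noindent{\small{\bf 2020 Mathematics Subject Classification}: Primary: 60G15; Secondary: 60E15, 46B09, 52A23.

\noindent{\bf Keywords and phrases}: small deviations, Gaussian processes, Khatri--\v Sid\'ak inequality, majorizing measures, finite rank approximation, random Fourier series.}

\section{Introduction--Preliminaries}

The small deviation problem for a Gaussian process $X=\{X(t),t\in T\}$ asks for the behavior of
$$\phi(\e)=\phi_X(\e)=-\log\P\big\{\sup_{t\in T}|X(t)|\le\e\big\}.$$
We refer to \cite{LS} for a survey. Kuelbs and Li \cite{KL} and Li and Linde \cite{LL} related $\phi$ to the entropy of the reproducing kernel ball. Mourtada \cite{M} recently characterized it, up to constants, by the geometry of the convex hull of the process. In concrete cases, however, lower bounds for the probability are most often obtained by chaining and the Khatri--\v Sid\'ak inequality. This is so for Talagrand's entropy bound \cite{T2}, for its extension by Aurzada and Lifshits \cite[Theorem 2]{AL}, and for Weber's majorizing measure bound \cite[Theorem 3.1]{W}.

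These proofs have a common form. Call {\it representation} of $X$ any finite or infinite sequence $\xi=(\xi_i)$, jointly Gaussian with $X$, whose closed absolutely convex hull in $L^2$ contains every $X(t)$. Then $\sup_t|X(t)|\le\sup_i|\xi_i|$, and the Khatri--\v Sid\'ak inequality gives
\begin{equation}\label{ks}
\phi(\e)\le\psi_\xi(\e):=-\sum_i\log\P\{|\xi_i|\le\e\}.
\end{equation}
A chaining argument writes $X(t)$ as a sum of links $\eta$, and gives each link a threshold $b$, the thresholds adding up to at most $\e$ along every chain. The variables $\e\eta/b$ then form a representation. So the best result that any such argument can produce is bounded below by
$$\psi(\e)=\psi_X(\e)=\inf_\xi\psi_\xi(\e).$$

For the expected supremum nothing is lost in this way. By a form of the majorizing measure theorem \cite[Theorem 2]{T1}, every bounded Gaussian process has a representation $(\zeta_i)$ with
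\begin{equation}\label{tal}
\|\zeta_i\|_2\le\frac{C\,\E\sup_t|X(t)|}{\sqrt{\log(i+1)}},\qquad i\ge1 .
\end{equation}
Weber \cite[Section 4]{W} combined this theorem with (\ref{ks}), and observed that independent sequences therefore bound the small deviations of every Gaussian process. This raises the question studied here: {\it can (\ref{ks}) be reversed, for a well chosen sequence?} The examples in \cite[Section 2]{W}, where entropy numbers give a wrong rate, do not answer it. We shall see that $\psi\sim\phi$ for the two processes of \cite[Theorem 2.1]{W}.

To describe the answer we use the rates
\begin{equation}\label{rate}
\rho(\e)=\exp\big(\alpha\log^a\tfrac1\e\big),\qquad\alpha>0,\quad0<a\le1 ,
\end{equation}
the case $a=1$ being the power rate $\e^{-\alpha}$. In Section \ref{ex} we construct, for each $a>1/2$, a stationary periodic process with $\phi\approx\rho$ and $\psi\approx\rho\,\log^{2a-1}\frac1\e$. Thus no choice of partitions, majorizing measures or series expansions can make (\ref{ks}) sharp in general.

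In Section \ref{conv} we prove a converse to (\ref{ks}) for all bounded Gaussian processes, with no regularity assumption. It yields $\psi(C_\delta\e)\le C_\delta(1+\phi(\e))^{1+\delta}$. It also shows that $\phi\approx\rho$ forces $\psi\approx\phi$ when $a\le1/2$, and that our examples are the worst possible when $1/2<a<1$. For $a=1$ it shows that the exponent $\alpha$ is always recovered; we do not determine the exact power of the logarithm that can be lost in this case. The proof goes through a finite rank approximation theorem, which sharpens an estimate of Li and Linde.

In Section \ref{fixed} we require, as in \cite[Section 4]{W}, that the sequence does not depend on $\e$. For power rates we find the exact worst case exponents, and their nature changes at $\alpha=2$.

\smallskip\noindent{\bf Notation and convention.} Gaussian processes are centered, separable and almost surely bounded, so $T$ may be taken countable. We write $g$ for a standard Gaussian variable, $G$ for a standard Gaussian vector and $\gamma$ for the law of $G$. The orthogonal projection onto a subspace $E$ is $P_E$, and $H$ is the closed span of the $X(t)$ in $L^2$. The relation $f\preceq h$ means that $f\le Ch$ near the limit considered, $f\approx h$ means that $f\preceq h\preceq f$, and $f\sim h$ that $f/h\to1$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute, except in arguments about a prescribed rate, where they may depend on the rate and on the process.

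\smallskip
Put $\omega(s)=-\log\P\{s|g|\le1\}$, so that $\psi_\xi(\e)=\sum_i\omega(\|\xi_i\|_2/\e)$. The function $\omega$ is increasing, and
\begin{equation}\label{om}
\begin{gathered}
\omega(\lambda s)\le\omega(s)+\log\lambda\quad(\lambda\ge1),\qquad
\omega(s)\le2e^{-1/(2s^2)}\quad(s\le1),\\
\omega(s)\ge\max\big(\log s,\ \P\{|g|>1/s\}\big).
\end{gathered}
\end{equation}
A representation can always be projected onto $H$. If $P$ is an orthogonal projection of a Gaussian Hilbert space containing $H$, it maps a representation of $X$ in $H$ to a representation of $PX$ with smaller norms. With Anderson's inequality, this gives
\begin{equation}\label{mon}
\psi_{PX}\le\psi_X,\qquad\phi_{PX}\le\phi_X .
\end{equation}
Our upper bounds for $\psi$ all come from the following lemma.

\begin{lemma}\label{rank}
There is an absolute constant $C_1$ with the following property. Let $k\ge1$, and let $E$ be a subspace of dimension at most $k$ of a Gaussian Hilbert space containing $H$. If $\e\ge C_1\E\sup_t|X(t)-P_EX(t)|$, then
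$$\psi(\e)\le\phi(\e)+k\log2k+1 .$$
\end{lemma}

\begin{proof}
The closure $D$ of $\{P_EX(t),t\in T\}$ is compact. Choose successively $y_i\in D$ at maximal distance $\sigma_i$ from the span of $y_1,\dots,y_{i-1}$, as long as $\sigma_i>0$. Let $(u_i)$ be the Gram--Schmidt orthonormalization of $(y_i)$. Then $|\langle y,u_i\rangle|\le\sigma_i$ for $y\in D$, so $(k\sigma_iu_i)$ represents $P_EX$. Given $y_1,\dots,y_{i-1}$, the variable $y_i$ is Gaussian with variance $\sigma_i^2$. Successive conditioning and (\ref{mon}) therefore give
$$\sum_i\omega(\sigma_i/\e)\le\phi_{P_EX}(\e)\le\phi(\e).$$
Let $(\zeta_i)$ be the representation (\ref{tal}) of $X-P_EX$. The variables $2k\sigma_iu_i$ and $2\zeta_i$ together represent $X$. By (\ref{om}), the former contribute at most $\phi(\e)+k\log2k$ to the sum in (\ref{ks}). If $C_1$ is large enough, the latter contribute at most $2\sum_{i\ge1}(i+1)^{-4}\le1$.
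\end{proof}

\section{Stationary Examples Beyond the Reach of the Method}\label{ex}

By the Dudley--Fernique theorem, the simplest chaining already characterizes the boundedness of stationary Gaussian processes. Their small deviations can nevertheless escape every representation.

\begin{theorem}\label{texample}
Let $\alpha>0$ and $1/2<a\le1$, and let $\rho$ be given by (\ref{rate}). There is a stationary, $1$-periodic, sample continuous Gaussian process such that, as $\e\to0$,
$$\phi(\e)\approx\rho(\e),\qquad\psi(\e)\approx\rho(\e)\log^{2a-1}\tfrac1\e .$$
In particular, one can have $\phi(\e)\approx\e^{-\alpha}$ and $\psi(\e)\approx\e^{-\alpha}\log\frac1\e$.
\end{theorem}

The process is a sum of random trigonometric polynomials with sparse spectra. For a set $\Lambda$ of $k$ positive integers, put
$$X_\Lambda(t)=k^{-1/2}\sum_{\lambda\in\Lambda}(g_\lambda\cos2\pi\lambda t+g'_\lambda\sin2\pi\lambda t)=\langle G,x_t\rangle ,$$
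where $G=(g_\lambda,g'_\lambda)$ is standard Gaussian in $\R^{2k}$. Then $|x_t|=1$, and
\begin{equation}\label{iso}
\int_0^1\langle v,x_t\rangle^2\,dt=\frac{|v|^2}{2k},\qquad v\in\R^{2k}.
\end{equation}
Recall that $\Lambda$ is a $B_h$ set if the sums of $h$ of its elements are distinct, up to the order of the terms. It is then a $B_q$ set for every $q\le h$. Write $\langle v,x_t\rangle$ as the real part of a complex polynomial with spectrum $\Lambda$, and apply Parseval's identity to the $q$-th power of this polynomial. We get Rudin's inequality \cite{R}:
\begin{equation}\label{rudin}
\int_0^1\langle v,x_t\rangle^{2q}\,dt\le q!\,\frac{|v|^{2q}}{k^q}\le\Big(\frac{q|v|^2}k\Big)^q,\qquad q=0,1,\dots,h .
\end{equation}
By the theorem of Bose and Chowla \cite{BC} and Bertrand's postulate, $[1,(2k)^h]$ contains a $B_h$ set with $k$ elements. We always choose $\Lambda$ in this interval. The Salem--Zygmund inequality \cite[Chapter 6]{K} then gives
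\begin{equation}\label{sz}
\E\sup_t|X_\Lambda(t)|\le C\sqrt{h\log2k}.
\end{equation}

The first lemma says that a representation of $X_\Lambda$ needs either many long vectors or a very large number of vectors of moderate length.

\begin{lemma}\label{cover}
Let $\Lambda$ be a $B_h$ set with $k$ elements, and let the closed absolutely convex hull of $(v_i)\subset\R^{2k}$ contain every $x_t$. Let $R\le\infty$, and suppose that $|v_i|>R$ for at most $k/2$ indices. Then
$$\sum_{i:\ 1/3<|v_i|\le R}\ \min_{0\le q\le h}\Big(\frac{9q|v_i|^2}k\Big)^q\ge\frac12 .$$
\end{lemma}

\begin{proof}
Let $E$ be the span of the $v_i$ with $|v_i|>R$. By (\ref{iso}), $\int_0^1|P_Ex_t|^2dt\le1/4$. So $|P_Ex_t|^2\le1/2$ on a set of measure at least $1/2$. For $t$ in this set, $y_t=x_t-P_Ex_t$ satisfies $\langle y_t,x_t\rangle\ge1/2$. Hence there is an index $i$ with
$$|\langle x_t,v_i-P_Ev_i\rangle|=|\langle y_t,v_i\rangle|>1/3 ,$$
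and necessarily $1/3<|v_i|\le R$. For a given $i$, by (\ref{rudin}) and Markov's inequality, this happens on a set of measure at most $(9q|v_i|^2/k)^q$. Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{block}
Let $\Lambda$ be a $B_2$ set with $k$ elements, and let $u=\frac15\sqrt{\log k}$. For $k$ large enough,
$$\psi_{X_\Lambda}(u)\ge\frac{k\log k}{20},\qquad\phi_{X_\Lambda}(u)\ge\frac k{40}.$$
Moreover, $\phi_{X_\Lambda}(\theta)\ge k(2\log\frac1\theta-1)$ for all $\theta>0$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{cover} with $R=k^{1/8}$ and $q=2$. If more than $k/2$ vectors are longer than $R$, each contributes at least $\log(R/u)\ge\frac1{10}\log k$ to (\ref{ks}). Otherwise at least $k^{3/2}/648$ vectors are longer than $1/3$, and each contributes at least $\P\{|g|>3u\}\ge k^{-1/4}$. This proves the first inequality.

For the second one, let $K=\{y:\sup_t|\langle y,x_t\rangle|\le u\}$ and $f(x)={\rm sgn}(x){\bf 1}_{\{|x|>2u\}}$. Put
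$$p=\E f(g)^2,\qquad b=\E gf(g),\qquad r=\int_0^1f(X_\Lambda(t))\,x_t\,dt .$$
For $k$ large, $b\ge2up\ge p\ge1/k$. For every $y\in K$,
$$\langle r,G-y\rangle\ge\int_0^1(|X_\Lambda(t)|-u)\,{\bf 1}_{\{|X_\Lambda(t)|>2u\}}\,dt .$$
The right side has mean $b-up\ge b/2$. Therefore $b^2/4\le\E|r|^2\,\E\dist(G,K)^2$.

The Hermite expansion of $f$ has only odd terms. Its first coefficient is $b$, and the squares of all the coefficients add up to $p$. So by (\ref{iso}) and (\ref{rudin}),
$$\E|r|^2\le\int_0^1\!\!\int_0^1\big(b^2\langle x_s,x_t\rangle^2+p\langle x_s,x_t\rangle^4\big)\,ds\,dt\le\frac{b^2}{2k}+\frac{4p}{k^2}\le\frac{5b^2}k .$$
Thus $\E\dist(G,K)^2\ge k/20$. Talagrand's transportation inequality \cite{T3}, applied to $\gamma$ conditioned on $K$, gives $\E\dist(G,K)^2\le-2\log\gamma(K)$. The second inequality follows.

Finally, $\sup_t|X_\Lambda(t)|\ge|G|/\sqrt{2k}$ by (\ref{iso}), and $\P\{|G|\le\theta\sqrt{2k}\}\le(e\theta^2)^k$.
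\end{proof}

In the opposite direction we use a dilation. Since $\gamma(\theta K)\ge\theta^d\gamma(K)$ in $\R^d$ for $\theta\le1$, a process $Y$ of rank at most $d$ with $\E\sup|Y|\le w$ satisfies
\begin{equation}\label{dil}
\P\{\sup|Y|\le2\theta w\}\ge\theta^d/2,\qquad0<\theta\le1 .
\end{equation}
In the setting of Lemma \ref{block}, we thus have $\phi_{X_\Lambda}(u)\le Ck$ while $\psi_{X_\Lambda}(u)\ge ck\log k$. It remains to produce this gap at every scale.

\begin{proof}[Proof of Theorem \ref{texample}]
For $j\ge1$ define $\e_j$ by $\rho(\e_j)=e^j$, and put
$$d_j=j^{1/a-1},\qquad k_j=\lceil e^j/d_j\rceil .$$
Then $1\le d_j\le j$, $\log k_j\approx j$ and $\log(\e_j/\e_{j+1})\approx d_j$. In particular $\e_j$ decreases at least geometrically. Let $h_j\ge2$ be arbitrary integers; they play no role here and will be chosen in Section \ref{fixed}. Let $U_j,V_j$, $j\ge1$, be independent processes of the form $X_\Lambda$ with $k_j$ frequencies, where $\Lambda$ is a $B_2$ set for $U_j$ and a $B_{h_j}$ set for $V_j$. Put
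\begin{equation}\label{proc}
X=\sum_{j\ge1}Y_j,\qquad Y_j=\frac{\e_j}{\sqrt j}\,U_j+\frac{\e_j}{\sqrt{jh_j}}\,V_j .
\end{equation}
By (\ref{sz}), $\E\sup|Y_j|\le C\e_j$. So the series converges uniformly almost surely, and $X$ is stationary, periodic and sample continuous. Moreover
\begin{equation}\label{tail}
\E\sup\Big|\sum_{j>J}Y_j\Big|\le C\e_J .
\end{equation}
The functions $\phi$ and $\psi$ are monotone, and the claimed rates change by a bounded factor when $\e_J$ is replaced by $\e_{J+1}$ or by a fixed multiple of $\e_J$. So it suffices to prove each estimate along a fixed multiple of $(\e_J)$.

For the upper bounds, apply (\ref{dil}) to $Y_j$, $j\le J$, with $d=4k_j$ and $\theta=e^{j-J}\e_J/\e_j$. Note that $\log\frac1\theta\le C(J-j)d_J$ and $d_J/d_j\le1+J-j$. By independence and (\ref{tail}),
$$\phi(C\e_J)\le C\sum_{j\le J}k_j(1+J-j)d_J\le C\sum_{j\le J}e^j(1+J-j)^2\le Ce^J .$$
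Let $E$ be the span of the coefficients of $U_j,V_j$, $j\le J$, so that $\dim E\le Ck_J$. Lemma \ref{rank} and (\ref{tail}) give
$$\psi(C\e_J)\le Ce^J+CJk_J\le Ce^JJ^{2-1/a}.$$
This is the required bound, because $J^{2-1/a}\approx\log^{2a-1}(1/\e_J)$.

For the lower bounds, project onto the span of the coefficients of $U_j$, and use (\ref{mon}) and Lemma \ref{block}. For large $j$ we get
$$\psi(c\e_j)\ge cjk_j\ge ce^jj^{2-1/a},\qquad\phi(c\e_j)\ge k_j/40 .$$
This ends the proof when $a=1$. When $a<1$, the last assertion of the lemma gives, for large $j$,
$$\phi(\e_{j+1})\ge\phi_{U_j}\big(\sqrt j\,\e_{j+1}/\e_j\big)\ge k_j(cd_j-\log j-1)\ge ce^j .\qedhere$$
\end{proof}

\section{A General Converse Using Finite Rank Approximation}\label{conv}

We now bound $\psi$ in terms of $\phi$ for an arbitrary process.

\begin{theorem}\label{tconv}
There is an absolute constant $C$ such that for every Gaussian process, every $\e>0$, every real $n\ge\max(\phi(\e),2)$ and every $L\ge C$,
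$$\phi(L\e)\le\psi(L\e)\le\phi(L\e)+C\Big(1+\frac n{\log L}\Big)\,n^{C/L}\log n .$$
\end{theorem}

In view of Lemma \ref{rank}, we must remove from $X$ a part of small rank, in such a way that the remainder is small with high probability. The next theorem does this.

\begin{theorem}\label{trank}
Let $X$ be a Gaussian process, $\e>0$ and $L>1$. Let $n$ and $k$ be real numbers with $n\ge\max(1,\phi(\e)/\log L)$ and $k\ge e^8n$. There is a subspace $E\subset H$ of dimension at most $k$ such that
$$\E\sup_{t\in T}|X(t)-P_EX(t)|\le15\,L\,\e\,\Big(\frac{\log k}{\log(k/n)}\Big)^{1/2}.$$
\end{theorem}

Take for instance $L=e$ and $k=e^8n^2$. The theorem then says that if a symmetric convex body $K$ has Gaussian measure at least $e^{-n}$, $n\ge1$, then $CK$ has a section of codimension at most $Cn^2$ and Gaussian measure at least $1/2$. The ambient dimension plays no role.

When $k$, $n$ and the ambient dimension are comparable, the factor $\sqrt{\log k}$ corresponds to the recent optimal mean width and mean norm estimates of Paouris and Pathak \cite{PP} and Bizeul \cite{Bi}. As in \cite{PP}, we use a variant of Bobkov's position of maximal Gaussian measure \cite{Bo}. Averages of independent copies and matrix concentration are also used by Brazitikos \cite{Br}, to compare log-concave vectors with Gaussian ones. The two features needed here are the absence of the dimension and the gain $\log(k/n)$. The second one is what allows a bounded $L$ in Theorem \ref{tconv}.

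For a symmetric convex body $K\subset\R^N$, write $\phi(K)=-\log\gamma(K)$ and let $\|\cdot\|_K$ be the norm with unit ball $K$. Let $S_K$ be the covariance matrix of $\gamma$ conditioned on $K$; it satisfies $S_K\le I$, see (\ref{poinc}) below. A change of variables shows that for every symmetric matrix $M$,
\begin{equation}\label{der}
\frac d{ds}\Big|_{s=0}\phi(e^{sM}K)=-\tr M(I-S_K).
\end{equation}
The first step enlarges $K$ in a few directions, until $S_K$ is close to $I$.

\begin{lemma}\label{pos}
Let $K$ be a symmetric convex body, $L>1$ and $0<\eta<1$. There are $b\in(1,L)$ and a symmetric matrix $0<A\le I$ such that $K_0=bA^{-1}K$ satisfies
$$I-S_{K_0}\le\eta I,\qquad\eta\,{\rm rank}(I-A)\le\tr(I-S_{K_0})\le\frac{\phi(K)}{\log L}.$$
\end{lemma}

\begin{proof}
For $b\ge1$ and $A$ invertible with $\|A\|\le1$, put
$$F(b,A)=\phi(bA^{-1}K)-\eta\log|\det A|,\qquad v(b)=\inf_AF(b,A).$$
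Both terms of $F$ are nonnegative. So the sublevel sets of $F(b,\cdot)$ are compact, and the infimum is attained. By polar decomposition and rotation invariance, it is attained at a positive symmetric matrix.

The function $v$ is nonnegative and nonincreasing, and $v(1)\le\phi(K)$. Hence $-\int_1^Lv'\le\phi(K)$, and there is a point $b\in(1,L)$ where $v$ is differentiable and $-bv'(b)\le\phi(K)/\log L$. Let $A$ be a positive minimizer at $b$, and put $K_0=bA^{-1}K$ and $S=S_{K_0}$. As $v\le F(\cdot,A)$, with equality at $b$, formula (\ref{der}) gives
$$\tr(I-S)=-bv'(b)\le\phi(K)/\log L .$$

Replacing $A$ by $Ae^{-sM}$ replaces $K_0$ by $e^{sM}K_0$. If $\|Ae^{-sM}\|\le1$ for small $s>0$, minimality and (\ref{der}) give
$$\eta\tr M\ge\tr M(I-S).$$
This applies to every $M\ge0$, whence $I-S\le\eta I$. It also applies to $M=-P_E$, where $E$ is the range of $I-A$. Thus $\eta\dim E\le\tr P_E(I-S)\le\tr(I-S)$.
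\end{proof}

\begin{lemma}\label{mean}
Let $0<\eta\le e^{-8}$ and $k\ge1/\eta$. Let $K$ be a symmetric convex body with $I-S_K\le\eta I$ and $\tr(I-S_K)\le\eta k$. Then
$$\E\|G\|_K\le15\Big(\frac{\log k}{\log(1/\eta)}\Big)^{1/2}.$$
\end{lemma}

\begin{proof}
By Caffarelli's contraction theorem \cite{C}, the measure $\gamma$ conditioned on $K$ is the law of $\tau(G)$, where $\tau$ is $1$-Lipschitz and is the gradient of a convex function. So $R=I-D\tau$ is symmetric and $0\le R\le I$ almost everywhere. By symmetry $\E\tau(G)=0$, and the Gaussian Poincar\'e inequality gives
\begin{equation}\label{poinc}
S_K\le\E(D\tau(G))^2\le\E D\tau(G)\le I .
\end{equation}
Hence $Q=\eta^{-1}\E R(G)$ satisfies $0\le Q\le I$ and $\tr Q\le k$.

Put $\theta=\log(1/\eta)$ and $m=\lceil8\theta^{-1}\log k\rceil$. Let $G_1,\dots,G_m$ be independent copies of $G$, and let $W=\sum_{i=1}^mR(G_i)$. We first show that
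\begin{equation}\label{W}
\E\|W\|\le m/4 .
\end{equation}
The matrix Chernoff estimate \cite[Lemmas 3.4 and 5.8]{Tr} states that $\E\tr e^{\theta W}\le\tr\exp((e^\theta-1)\E W)$ for a sum $W$ of independent matrices lying between $0$ and $I$. Here $(e^\theta-1)\E W\le mQ$. Since $e^{mx}-1\le(e^m-1)x$ on $[0,1]$,
$$\E e^{\theta\|W\|}-1\le\E\tr(e^{\theta W}-I)\le\tr(e^{mQ}-I)\le(e^m-1)k .$$
By Jensen's inequality $\E\|W\|\le(m+\log k)/\theta\le m/8+m/8$, which is (\ref{W}).

Now decompose the standard Gaussian vector $m^{-1/2}\sum_iG_i$ as
$$m^{-1/2}\sum_{i=1}^m\tau(G_i)+Z,\qquad Z=m^{-1/2}\sum_{i=1}^m\big(G_i-\tau(G_i)\big).$$
The first sum lies in $\sqrt m\,K$. To bound $Z$ we use the Maurey--Pisier inequality \cite[Theorem 2.2]{P}: if $f$ is a Lipschitz map into a normed space and $G'$ is an independent copy of $G$, then $\E\|f(G)-\E f(G)\|\le\frac\pi2\E\|Df(G)G'\|$. As $Z$ is centered, it gives
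$$\E\|Z\|_K\le\frac\pi2\,\E\Big\|m^{-1/2}\sum_{i=1}^mR(G_i)G'_i\Big\|_K .$$
Given the $G_i$, the vector on the right is Gaussian, with covariance $m^{-1}\sum_iR(G_i)^2\le m^{-1}\|W\|\,I$. By Anderson's inequality and (\ref{W}),
$$\E\|Z\|_K\le\frac\pi2\,\E(\|W\|/m)^{1/2}\ \E\|G\|_K\le\frac\pi4\,\E\|G\|_K .$$
Consequently $\E\|G\|_K\le\sqrt m+\frac\pi4\E\|G\|_K$, and so $\E\|G\|_K\le5\sqrt m$. Finally $m\le9\theta^{-1}\log k$, because $\log k\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trank}]
Assume first that $T$ is finite. Identify $H$ with $\R^N$ and write $X(t)=\langle G,x_t\rangle$. Then $K=\{y:\max_t|\langle y,x_t\rangle|\le\e\}$ is a symmetric convex body with $\phi(K)=\phi(\e)$. Apply Lemma \ref{pos} with $\eta=n/k$, and let $E$ be the range of $I-A$. Then $\dim E\le k$, and $K_0$ satisfies the assumptions of Lemma \ref{mean}. On $E^\perp$ we have $A=I$, so $\|y\|_K=b\|y\|_{K_0}$ there. Therefore
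$$\E\max_t|X(t)-P_EX(t)|=\e\,\E\|P_{E^\perp}G\|_K=b\e\,\E\|P_{E^\perp}G\|_{K_0}\le L\e\,\E\|G\|_{K_0},$$
and Lemma \ref{mean} gives the result.

In general, let finite sets $T_j$ increase to $T$, and let $E_j\subset H$ be the corresponding subspaces. Passing to a subsequence, we may assume that they have the same dimension, and orthonormal bases $(e_{j,l})_l$ converging weakly to vectors $(e_l)_l$. Let $E$ be the span of the $e_l$, and let $B=\sum_le_l\otimes e_l$. Then $\langle P_{E_j}x,y\rangle\to\langle Bx,y\rangle$ for all $x,y\in H$. So $0\le B\le I$, and $B=P_EBP_E\le P_E$. On a finite subset of $T$, the covariance matrix of $X-P_{E_j}X$ thus converges to a matrix which dominates that of $X-P_EX$. Anderson's inequality and monotone convergence complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tconv}]
Let $C_2=\max(e^4,450\,C_1^2)$ and $L\ge C_2$. Put
$$\delta=C_2/L,\qquad n_1=1+\frac{2n}{\log L},\qquad k=e^8n_1n^\delta .$$
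Then $\delta\le1$ and $n_1\le n$, so
$$\frac{\log k}{\log(k/n_1)}=1+\frac{\log n_1}{8+\delta\log n}\le\frac2\delta .$$
Apply Theorem \ref{trank} with $\sqrt L$ and $n_1$ in place of $L$ and $n$. We get a subspace $E$ of dimension at most $k$ with
$$\E\sup_t|X(t)-P_EX(t)|\le15\,\e\sqrt{2L/\delta}\le L\e/C_1 .$$
By Lemma \ref{rank}, $\psi(L\e)\le\phi(L\e)+k\log2k+1$. Since $k\le e^8n^2$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor}
Let $X$ be a Gaussian process.

{\rm a)} For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that $\psi(C_\delta\e)\le C_\delta(1+\phi(\e))^{1+\delta}$ for all $\e>0$. In particular, $\log\phi(\e)\approx\e^{-\beta}$ with $\beta>0$ implies $\log\psi(\e)\approx\e^{-\beta}$.

{\rm b)} Suppose that $\phi(\e)\preceq\e^{-\alpha}$. Then $\psi(\e)\preceq\e^{-\alpha}\log^{1+\alpha/2}\frac1\e$, and as $k\to\infty$,
\begin{equation}\label{ell}
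\inf_{\dim E\le k}\E\sup_t|X(t)-P_EX(t)|\preceq k^{-1/\alpha}\sqrt{\log k}.
\end{equation}

{\rm c)} Suppose that $\phi\preceq\rho$, where $0<a<1$ in (\ref{rate}). Then
$$\psi(\e)-\phi(\e)\preceq\rho(\e)\log^{2a-1}\tfrac1\e .$$
So $\phi\approx\rho$ implies $\psi\sim\phi$ when $a<1/2$, and $\psi\approx\phi$ when $a=1/2$.

{\rm d)} If $\phi(\e)\approx\log^\beta\frac1\e$ with $\beta\ge1$, then $\psi\sim\phi$.
\end{corollary}

\begin{proof}
For a), take $L$ large enough in Theorem \ref{tconv}.

For b), Theorem \ref{trank} with $L=e$, $n=e^{-8}k$ and $\e=Ck^{-1/\alpha}$ gives (\ref{ell}). Then apply Lemma \ref{rank} with $k=C\e^{-\alpha}\log^{\alpha/2}\frac1\e$.

For c), put $x=\log\frac1\e$ and $L=\exp(x^{1-a})$. Since $(x+x^{1-a})^a\le x^a+1$, we may apply Theorem \ref{tconv} at the point $\e/L$ with $n=C\rho(\e)$. Then $n^{C/L}\to1$ and $\log n/\log L\approx x^{2a-1}$.

For d), apply Theorem \ref{tconv} at the point $\e^2$, with $L=1/\e$ and $n=Cx^\beta$. This gives $\psi(\e)-\phi(\e)\preceq x^{\beta-1}\log x$.
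\end{proof}

Part a) concerns the scale $\log|\log\P|$, on which the examples of \cite[Sections 3 and 4]{W} and \cite[Theorem 3]{AL} are stated. Estimate (\ref{ell}) was proved by Li and Linde \cite{LL} with $\log k$ in place of $\sqrt{\log k}$. Part c) and Theorem \ref{texample} place the limit of the method, among the rates (\ref{rate}), at $a=1/2$. Part d) covers the two processes of \cite[Theorem 2.1]{W}.

\begin{remark}
The error term in Theorem \ref{tconv} is optimal, up to the constant, when $\log n\le L\le n$ and $n$ is large. Take $X_\Lambda$ and $u$ as in Lemma \ref{block}, with $k=\lfloor cn/\log L\rfloor$, and let $\e=u/L$. By (\ref{sz}) and (\ref{dil}), $\phi(\e)\le n$ and $\phi(L\e)\le Ck$. On the other hand $\psi(L\e)\ge\frac1{20}k\log k$, which is of order $n\log n/\log L$.

Theorem \ref{trank} with $L=e$ is also optimal up to the constant, for all $n\ge1$ and all integers $k\ge e^8n$. Let $X$ consist of $2k$ independent standard variables. By (\ref{om}), $\phi(\e)\le n$ for $\e^2=2\log(4k/n)$. Let $\dim E\le k$. The squared distances of the variables $X(t)-P_EX(t)$ to any subspace of dimension at most $k/2$ add up to at least $k/2$, so one of these distances is at least $1/2$. We can thus select $k/2$ of these variables at mutual distances at least $1/2$. By Sudakov's minoration, $\E\sup|X-P_EX|\ge c\sqrt{\log k}$.
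\end{remark}

\begin{remark}
We do not know whether the factor $n^{C/L}$ in Theorem \ref{tconv} is needed when $L$ is bounded. If it could be removed, the loss $\log\frac1\e$ of Theorem \ref{texample} would be the worst possible for power rates too.
\end{remark}

\section{Fixed Gaussian Sequences}\label{fixed}

So far the representation was allowed to depend on $\e$. The comparison in \cite[Section 4]{W} uses a single sequence $\xi$, and $\psi_\xi$ is then the small deviation function of an independent sequence with the same variances. Under this restriction much more is lost, and we can say how much.

\begin{theorem}\label{tfixed}
Let $\alpha>0$.

{\rm a)} Let $X$ be a Gaussian process with $\phi(\e)\preceq\e^{-\alpha}$. For every $\delta>0$, it has a representation $\xi$ such that, as $\e\to0$,
$$\psi_\xi(\e)\preceq\e^{-\frac{2\alpha}{2-\alpha}-\delta}\quad\hbox{if }\alpha<2,\qquad\quad\log\psi_\xi(\e)\preceq\e^{-(\alpha-2)-\delta}\quad\hbox{if }\alpha\ge2 .$$

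{\rm b)} There is a stationary, $1$-periodic, sample continuous Gaussian process with $\phi(\e)\approx\e^{-\alpha}$, all of whose representations $\xi$ have the following properties. If $\alpha\le2$ and $\psi_\xi(\e)\preceq\e^{-\beta}$ for some $\beta>0$, then $\alpha<2$ and $\beta\ge2\alpha/(2-\alpha)$. If $\alpha>2$, then $\e^{-\beta}\preceq\log\psi_\xi(\e)$ for every $\beta<\alpha-2$.
\end{theorem}

\begin{proof}
a) Put $w_j=e^{-j/\alpha}\sqrt j$. By (\ref{ell}), there are subspaces $E_j\subset H$ of dimension at most $e^j$ with $\E\sup|X-P_{E_j}X|\le Cw_j$ for $j\ge1$. Replacing $E_j$ by $E_1+\dots+E_j$, we may assume that they increase and that $\dim E_j\le2e^j$. Let $E_0=\{0\}$ and $Y_j=(P_{E_j}-P_{E_{j-1}})X$. Then $X(t)=\sum_jY_j(t)$ in $L^2$, and $\E\sup|Y_j|\le Cw_j$.

Let $(\zeta_{j,i})_i\subset E_j$ be the representation (\ref{tal}) of $Y_j$, and let $p_j>0$. The $\zeta_{j,i}$ with $\log(i+1)>p_j$ have norm at most $Cw_jp_j^{-1/2}$. They therefore lie in the absolutely convex hull of an orthogonal basis of $E_j$ whose vectors have norm $Cw_j(e^j/p_j)^{1/2}$. We replace them by this basis, and then multiply all the vectors of level $j$ by $2j^2$. As $\sum_j(2j^2)^{-1}\le1$, the union of all levels represents $X$. Level $j$ consists of
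\begin{itemize}
\item[(i)] at most $2e^j$ vectors of norm at most $Cj^{5/2}e^{j(1/2-1/\alpha)}p_j^{-1/2}$;
\item[(ii)] the vectors $2j^2\zeta_{j,i}$ with $\log(i+1)\le p_j$.
\end{itemize}
Suppose that the norms in (i) are at most $Ce^{-j/\beta}$ for some $\beta>0$. Then the total contribution of these vectors to $\psi_\xi(\e)$ is at most
\begin{equation}\label{poly}
\int_0^\infty\omega(Cx^{-1/\beta}/\e)\,dx=C\e^{-\beta}.
\end{equation}

If $\alpha<2$, take $p_j=1/2$. There are no vectors of type (ii), and (\ref{poly}) holds for every $\beta>2\alpha/(2-\alpha)$.

If $\alpha\ge2$, take $p_j=e^{j(1-2/\alpha+\kappa)}$ with $\kappa=\delta/(2\alpha)$. Then (\ref{poly}) holds for $\beta>2/\kappa$. Let $J$ be the least integer such that
$$2j^2\|\zeta_{j,i}\|_2\le\frac{\e}{3j\sqrt{\log(i+1)}}\qquad\hbox{for all }j\ge J,\ i\ge1 .$$
By (\ref{tal}), $e^J\le\e^{-\alpha-o(1)}$. By (\ref{om}), the vectors of type (ii) with $j\ge J$ contribute at most $2\sum_{i,j}(i+1)^{-4j^2}\le C$. There remain at most $Je^{p_J}$ vectors, each contributing at most $C+\log\frac1\e$. Since $p_J\le\e^{-(\alpha-2)-\delta/2-o(1)}$, assertion a) follows.

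\smallskip
b) Take the process (\ref{proc}) with $a=1$, so that $\e_j=e^{-j/\alpha}$ and $k_j=\lceil e^j\rceil$. We know that $\phi(\e)\approx\e^{-\alpha}$, whatever the integers $h_j$. Put $\sigma_j=\e_j/\sqrt{jh_j}$. Given a representation $\xi$, project it onto the span of the coefficients of $V_j$ and divide by $\sigma_j$. We obtain a representation $(v_i)$ of $V_j$ with $|v_i|\le\|\xi_i\|_2/\sigma_j$, to which Lemma \ref{cover} applies.

Let first $\alpha\le2$, and choose $h_j=j+1$. If $\psi_\xi(\e)\preceq\e^{-\beta}$, then for all $\e>0$,
\begin{equation}\label{count}
\#\{i:\|\xi_i\|_2\ge\e\}\le\psi_\xi(\e)/\omega(1)\le C(1+\e^{-\beta}).
\end{equation}
Take $R^2=k_j/(9h_j^2)$ and $q=h_j$. Each term of the sum in Lemma \ref{cover} is at most $h_j^{-h_j}$, and by (\ref{count}) there are $e^{O(j)}$ terms. So the sum is less than $1/2$ for large $j$. Consequently more than $k_j/2$ of the $\xi_i$ have norm larger than
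$$\sigma_jR\approx j^{-2}e^{j(1/2-1/\alpha)}.$$
Comparing with (\ref{count}) as $j\to\infty$, we get $\beta(1/\alpha-1/2)\ge1$, as claimed.

Let now $\alpha>2$, and choose $h_j=2+\lfloor j^{-2}e^{j(1-2/\alpha)}\rfloor$. Then $k_j\sigma_j^2\approx j$. We may assume that $\psi_\xi(\e_0)<\infty$ for some $\e_0$. Since $\P\{|g|>x\}\ge ce^{-x^2}$, the series $\sum_i\exp(-s/\|\xi_i\|_2^2)$ converges for $s=\e_0^2$, and so its sum tends to $0$ as $s\to\infty$. Apply Lemma \ref{cover} with $R=\infty$, choosing $q=\min(h_j,\lfloor k_j/(9e|v_i|^2)\rfloor)$ in the $i$-th term. That term is at most $e^{-q}$, so
$$\frac12\le e^{-h_j}\,\#\{i:|v_i|>1/3\}+e\sum_i\exp\Big(-\frac{k_j\sigma_j^2}{9e\|\xi_i\|_2^2}\Big).$$
The last sum tends to $0$. Hence, for large $j$, at least $e^{h_j}/4$ of the $\xi_i$ have norm larger than $\sigma_j/3$. At the point $\e=\sigma_j\sqrt{h_j}/6=\e_j/(6\sqrt j)$, each of them contributes at least $\P\{|g|>\sqrt{h_j}/2\}\ge ce^{-h_j/4}$ to $\psi_\xi(\e)$. Thus, for all large $j$,
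$$\log\psi_\xi\Big(\frac{e^{-j/\alpha}}{6\sqrt j}\Big)\ge\frac{h_j}2\ge\frac{e^{j(\alpha-2)/\alpha}}{2j^2}.$$
As $\psi_\xi$ is nonincreasing, this completes the proof.
\end{proof}

\end{document}
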